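\documentclass[reqno,a4paper,10pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\setenumerate{label=(\arabic*),ref=(\arabic*)}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pe}{\mathrm{Pe}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Adm}{\mathcal{A}}
\newcommand{\Oct}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Gin}{\Gamma^{\mathrm{in}}}
\newcommand{\Gout}{\Gamma^{\mathrm{out}}}
\newcommand{\Gw}{\Gamma^{\mathrm{wall}}}
\newcommand{\uin}{u^{\mathrm{in}}}
\newcommand{\Osub}{\Omega^{\mathrm{sub}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\pt}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dv}{div}

\begin{document}

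\title{The Minimal Pumping Power of a Microchannel Cooling System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, up to constant factors, the least viscous dissipation with which a cooler of bounded volume can use a fixed fraction of the heat capacity of its coolant stream. The cooler is described by the Stokes equations and a convection-diffusion equation with Robin walls, and we minimize over Lipschitz domains of arbitrary topology with fixed inlet and outlet ducts. For large P\'eclet number $\Pe$, the optimal value is of order $\Pe^2(\log\Pe)^3$ in three dimensions and $\Pe^2(\log\Pe)^4$ in two. The lower bound holds for all incompressible no-slip flows, steady or not. It is matched by two interlaced trees that serve many miniature microchannel arrays, and this design also has the smallest possible order of wall area. Every nearly optimal cooler has logarithmically many velocity scales and satisfies a form of Murray's principle of uniform shear.

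\medskip
\noindent\textsc{Keywords.} Shape Optimization, Microchannels, Scaling Laws, Bounds on Heat Transfer, Branching

\medskip
\noindent\textsc{AMS subject classifications.} 49Q10, 35Q35, 76D07, 76D55, 80A19
\end{abstract}

\maketitle

\section{Introduction}

A liquid cooler has to bring its coolant close to a wall, and the walls are also what resists the flow. Microchannel heat sinks \cite{TP} achieve high heat transfer at the price of a large pressure drop, which can be lowered considerably by feeding short channels through a manifold \cite{Erp}. This raises the question of how little power a cooler can get by with, if its shape is completely free.

Blauth, Leith\"auser, and Pinnau \cite{BLP,BLP2} describe such a cooler by the Stokes equations and a convection-diffusion equation with a Robin condition on the walls. Their cost functional involves the absorbed heat $Q$ and the wall area, and they propose the viscous dissipation $\D$ as a further term. In \cite{BLP} they compute the shape derivative for small inflow and point out that it only leads to local improvements of a given geometry. Here we study the global problem for this model at large flow rate $\Pe$. In dimensionless variables, a stream that is heated up to the wall temperature carries away the heat $\Pe$. Our main result, Theorem~\ref{thm:main}, states that for every fixed $\eta\in(0,1)$
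\begin{equation}\label{eq:law}
\inf\{\D(\Omega) : Q(\Omega)\ge\eta\,\Pe\}\ \asymp\
\begin{cases}\Pe^2(\log\Pe)^4,& d=2,\\ \Pe^2(\log\Pe)^3,& d=3,\end{cases}
\qquad\text{as }\Pe\to\infty .
\end{equation}
The infimum runs over all Lipschitz domains that obey a fixed volume bound and have fixed inlet and outlet ducts. For comparison, the usual engineering estimate for straight channels of unit length and width $\Pe^{-1/2}$ is $\D\sim\Pe^3$.

In the literature, branching supply networks have been studied since the work of Murray \cite{Murray}, e.g., in constructal theory \cite{Bejan} and for dyadic trees \cite{DMP}. Closest to our design are the exchangers with fractal supply networks of Farr and Mao \cite{FM}. Bernot, Caselles, and Morel \cite{BCM} proved that a tree of tubes which irrigates a whole volume dissipates infinite power. These network results take a system of pipes and a resistance law as given. Bounds on heat transfer that hold for arbitrary flows are known for fixed containers. Between flat walls one has $Q\lesssim\D^{1/3}$, which branching flows attain up to logarithms in two dimensions \cite{DT} and up to a constant in three \cite{Kumar}; see \cite{Tobasco} for a heated disc and \cite{GD} for rough walls, where the constants depend on the geometry. Walls and flows have been optimized together numerically \cite{Alben,PA}. For a single winding channel with isothermal walls, \cite{PA} reports a growth close to $\D^{1/4}$. We are not aware of an earlier sharp bound over all shapes, and \eqref{eq:law} shows that for our model the optimal rate is $Q\asymp\D^{1/2}(\log\D)^{-d/(d-1)}$.

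The main difficulty is the lower bound, because a competitor need not resemble a network and may contain obstacles of any size. As in the background method (see, e.g., \cite{DT}), we test the temperature equation with a suitable function. Ours is a weighted travel time which is constructed from the velocity field. The exponent $d/(d-1)$ then comes from a packing argument, which adapts an idea used by Jones and Makarov \cite{JM} and Koskela and Rohde \cite{KR} to estimate the dimension of boundaries of H\"older domains. The momentum equation plays no role here. Hence inertia, stirring, and turbulence cannot lower the order of the dissipation in \eqref{eq:law}.

We proceed in the following order. Section~\ref{sec:problem} introduces the model and the optimization problem. In Section~\ref{sec:length} we prove a weighted length inequality and construct the test function, which yields the bound on the absorbed heat in Section~\ref{sec:state}. The hierarchical cooler is built in Section~\ref{sec:construction}. In Section~\ref{sec:law} we obtain the scaling law and describe nearly optimal designs.

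\section{Problem Formulation}\label{sec:problem}

We first fix our notation, then recall the model of \cite{BLP}, and finally state the design problem.

\subsection{Basic Notations}

Throughout, $d\in\{2,3\}$ and $d'=d/(d-1)$. The letters $c$ and $C$ stand for positive constants that depend only on $d$ and on the inflow profile $\uin$ fixed below. In particular, they never depend on the domain. We write $|\cdot|$ for both volume and surface measure. We fix a mollifier $\omega\ge0$ with unit integral and compact support in the open unit ball, and set $\omega_r=r^{-d}\omega(\cdot/r)$. For a measurable function $w\ge0$, the sets $\{2^k\le w<2^{k+1}\}$ with $k\in\mathbb Z$ are called its \emph{octaves}, and
\[
\Oct(w,\vartheta):=\text{the number of octaves of $w$ whose measure is at least }\vartheta .
\]

Let $\pt{y}{z}$ denote the point $(y,z)$ if $d=2$ and the point $(y,z,\frac12)$ if $d=3$. We put $a^+=\pt{0}{\frac14}$ and $a^-=\pt{0}{\frac34}$, and define the supply and return ducts
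\[
\Omega^\pm:=a^\pm+(-3,-1)\times(-\tfrac18,\tfrac18)^{d-1}.
\]
Their faces in $\{x_1=-3\}$ are the inlet $\Gin$ and the outlet $\Gout$, respectively. The admissible domains are
\[
\Adm:=\bigl\{\Omega\subset\R^d \text{ bounded, connected, Lipschitz}\ :\ \Omega\cap\{x_1<-1\}=\Omega^+\cup\Omega^-,\ |\Omega|\le3\bigr\}.
\]
There is no restriction on the diameter, the topology, or the Lipschitz constant. We set $\Gw=\partial\Omega\setminus(\Gin\cup\Gout)$ and $W(\Omega)=\{S\in H^1(\Omega): S=0\text{ on }\Gin\}$. The part of $\Gw$ in $\{x_1<-1\}$ has measure at most $8$.

\subsection{Mathematical Model}

We use the model of \cite{BLP} with constant inflow and wall temperatures, as in \cite{BLP2}. Units are chosen so that these temperatures are $0$ and $1$, and so that viscosity, conductivity, and volumetric heat capacity equal $1$. Fix $\uin\in H^1(\Omega^+)^d$ with $\uin=0$ on $\partial\Omega^+\setminus\Gin$ and $\int_{\Gin}\uin\cdot n\dd s=-1$. For a flow rate $\Pe>0$ and a heat transfer coefficient $\alpha>0$, the state system reads
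\begin{equation}\label{eq:state}
\left\{\begin{aligned}
-\Delta u+\nabla p&=0,\quad \dv u=0, &\quad -\Delta T+u\cdot\nabla T&=0 &&\text{in }\Omega,\\
u&=\Pe\,\uin, & T&=0&&\text{on }\Gin,\\
u&=0, & \partial_nT+\alpha(T-1)&=0&&\text{on }\Gw,\\
\partial_nu-pn&=0, & \partial_nT&=0&&\text{on }\Gout .
\end{aligned}\right.
\end{equation}
The Stokes part has a unique weak solution for every $\Pe$ \cite[Section~4]{BLP}. By its weak form, $u$ minimizes $\int_\Omega|Du|^2\dd x$ among all divergence-free $H^1$ fields with the same values on $\Gin\cup\Gw$. The temperature is the function $T\in W(\Omega)$ with
\begin{equation}\label{eq:weak}
\int_\Omega\nabla T\cdot\nabla S+(u\cdot\nabla T)S\dd x=\alpha\int_{\Gw}(1-T)S\dd s\qquad\text{for all }S\in W(\Omega),
\end{equation}
see Lemma~\ref{lem:wellposed}.

\subsection{The Optimization Problem}

The absorbed heat and the dissipation, which measures the pumping power, are
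\[
Q(\Omega):=\alpha\int_{\Gw}(1-T)\dd s,\qquad \D(\Omega):=\int_\Omega|Du|^2\dd x .
\]
Given an effectiveness $\eta\in(0,1)$, we consider
\begin{equation}\label{eq:opt}
\D^*(\Pe,\eta):=\inf\{\D(\Omega):\Omega\in\Adm,\ Q(\Omega)\ge\eta\,\Pe\}.
\end{equation}
We also keep track of the wall area, which is penalized in \cite{BLP}. The velocity tracking term of \cite{BLP} refers to a prescribed layout of channels and has no counterpart here.

\section{A Weighted Length Inequality}\label{sec:length}

If $f$ is a speed, then $\int_\gamma f^{-1}\dd s$ is the time needed to travel along the curve $\gamma$. For a $1$-Lipschitz function $f$, it takes time at least $L=\log(1/\delta)$ to get from speed $\delta$ to speed $1$. We show that an integrable weight raises this to $L^{d'}$, even if $\nabla f$ is only controlled in $L^{3/2}$. The idea is that a tube of aspect ratio $\Lambda$ occupies a fraction $\Lambda^{1-d}$ of each dyadic annulus which it crosses. Around a typical point these fractions have a bounded sum. This forces $\Lambda^{d-1}\gtrsim L$, while the travel time is about $\Lambda L$.

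\subsection{Basic Results}

Let $M$ be the centered Hardy--Littlewood maximal operator, and let $H\varphi(r)=r^{-1}\int_0^r\varphi$. For $1<p<\infty$, these operators are bounded on $L^p(\R^d)$ and $L^p(0,1)$, respectively \cite{Stein}. We need two standard facts about $M$ (cf.\ \cite{Hajlasz} for the first).

\begin{Lemma}\label{lem:basic}
\begin{enumerate}
\item Let $f\in C^1(\R^d)$ and $g=M|\nabla f|$. For all $x,y\in\R^d$ and $r>0$,
\[
\frac1{|B(y,r)|}\int_{B(y,r)}|f-f(y)|\dd z\le r\,g(y),\qquad |f(x)-f(y)|\le C|x-y|\,\bigl(g(x)+g(y)\bigr).
\]
\item Let $E\subset\R^d$ have finite measure and let $\rho\colon E\to(0,\infty)$ be measurable. Then
\[
m(x):=\int_E\rho(z)^{-d}\,\mathbf 1_{\{|x-z|<5\rho(z)\}}\dd z\qquad\text{satisfies}\qquad\int_{\R^d}m^{14}\dd x\le C|E| .
\]
\end{enumerate}
\end{Lemma}

\begin{proof}
For (1), average the inequality $|f(y+z)-f(y)|\le r\int_0^1|\nabla f(y+\theta z)|\dd\theta$ over $|z|<r$. The second estimate follows by averaging $|f(x)-f|+|f-f(y)|$ over $B(x,r)\cap B(y,r)$ with $r=|x-y|$. For (2), let $\phi\ge0$. Then $\int m\phi\le C\int_EM\phi\le C|E|^{1/14}\|\phi\|_{L^{14/13}}$, and we conclude by duality.
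\end{proof}

\subsection{The Length Inequality}

Only the case $A=A_0$ of the next lemma is needed for the scaling law. The other case is used to describe nearly optimal designs.

\begin{Lemma}\label{lem:length}
There is $A_0=A_0(d)>0$, and for each $A>0$ there are $\varepsilon,\delta_0\in(0,1)$, such that the following holds. Let $0<\delta<\delta_0$ and $L=\log(1/\delta)$. Let $f\in C^1(\R^d)$ have a bounded gradient and satisfy
\[
f\ge\delta,\qquad\|\nabla f\|_{L^{3/2}(\R^d)}\le1,\qquad|\{f>2\delta\}|\le7 .
\]
Assume that $A=A_0$ or that $\Oct(f,\varepsilon/L)\le\varepsilon L$. Then there is a Borel function $h$ with
\[
0\le h\le\|\nabla f\|_{L^\infty}^{3/2}+2L^4,\qquad\int_{\R^d}h\dd x\le C,
\]
such that
\begin{equation}\label{eq:length}
\int_\gamma\frac{1+h}{f}\dd s\ge A\,L^{d'}
\end{equation}
for every rectifiable curve $\gamma$ that starts in $\{f\le2\delta\}$ and ends at distance at least $1$ from its starting point.
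\end{Lemma}

\begin{proof}
The numbers $A_0$ and $\varepsilon$ are fixed in Step~3, and $\delta$ is taken small in terms of $A$ and $\varepsilon$ whenever needed. Put
\[
g=M|\nabla f|,\qquad E=\{f>2\delta\},\qquad\Lambda=4C_1A\,L^{1/(d-1)},
\]
where $C_1=C_1(d)$ is the constant in \eqref{eq:budget} below. For $j\ge0$, let $m_j$ be the function of Lemma~\ref{lem:basic}(2) with $\rho=2^{-j}\Lambda f$. Let $F$ be the union of those octaves of $f$ with $\delta\le2^k\le1/\delta$ whose measure is less than $\varepsilon/L$. There are at most $3L$ such indices $k$, so $|F|\le3\varepsilon$. The function
\begin{equation}\label{eq:h}
h:=g^{3/2}+\min\Bigl\{L^4,\ \sum_{j\ge0}2^{-j/6}m_j^{14}\Bigr\}+\frac1\varepsilon\mathbf 1_F
\end{equation}
obeys the stated bounds by the maximal theorem and Lemma~\ref{lem:basic}(2).

Suppose that \eqref{eq:length} fails for a curve $\gamma$, which we may assume to start at the origin. For $0<r\le1$, let $Y(r)$ be the first point of $\gamma$ with $|Y(r)|=r$, and set
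\[
t(r)=\frac{r}{f(Y(r))},\qquad\dd\nu=\frac{\dd r}{r}.
\]
The arc length parameter of $Y(r)$ grows at least as fast as $r$. Therefore,
\begin{equation}\label{eq:radial}
\int_0^1t\,(1+h\circ Y)\dd\nu\le\int_\gamma\frac{1+h}{f}\dd s<AL^{d'} .
\end{equation}

\emph{Step 1: $t$ is rarely small.} Let $\varphi=(f\circ Y)^{1/3}$ and $\psi=(g\circ Y)(f\circ Y)^{-2/3}$. By \eqref{eq:radial}, we have $\int_0^1\psi^{3/2}\dd r\le AL^{d'}$. Since $|a^{1/3}-b^{1/3}|\le|a-b|\max\{a,b\}^{-2/3}$, Lemma~\ref{lem:basic}(1) gives
\[
|\varphi(r)-\varphi(r')|\le Cr\,\bigl(\psi(r)+\psi(r')\bigr)\qquad\text{for }0<r'<r .
\]
Averaging over $r'$ shows that $\xi:=(H\varphi)'=(\varphi-H\varphi)/r$ satisfies $|\xi|\le C(\psi+H\psi)$. Moreover, $H\varphi(r)\to f(0)^{1/3}$ as $r\to0$, so that
\[
\frac{\varphi(r)}r=\xi(r)+H\xi(r)+\frac{f(0)^{1/3}}r .
\]
Using the boundedness of $H$ and $f(0)\le2\delta$, we obtain
\[
\int_\delta^1t^{-1/2}\dd\nu=\int_\delta^1\Bigl(\frac\varphi r\Bigr)^{3/2}\dd r\le CAL^{d'}+C\delta^{1/2}\int_\delta^1r^{-3/2}\dd r\le CAL^{d'}+C .
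\]
As $AL^{d'}\ge1$ for small $\delta$, this and \eqref{eq:radial} yield
\begin{equation}\label{eq:budget}
\int_\delta^1\Bigl(t\,(1+h\circ Y)+t^{-1/2}\Bigr)\dd\nu\le C_1AL^{d'}=\frac{\Lambda L}4 .
\end{equation}

\emph{Step 2: packing.} We have $\nu([\sqrt\delta,1])=L/2$. Hence the integrand in \eqref{eq:budget} is at most $\Lambda$ on a subset of $[\sqrt\delta,1]$ of $\nu$-measure at least $L/4$. There we have $\Lambda^{-2}\le t\le\Lambda$. We split this subset according to the dyadic size of $t/\Lambda$. Since $\sum_j2^{-j/6}<\infty$, there are $j\ge0$ and a set $R\subset[\sqrt\delta,1]$ such that, with $s=2^{-j}$,
\begin{equation}\label{eq:R}
\nu(R)\ge c\,s^{1/6}L,\qquad\frac{s\Lambda}2<t\le s\Lambda\quad\text{and}\quad t\,(h\circ Y)\le\Lambda\quad\text{on }R .
\end{equation}
We also have $s\ge\Lambda^{-3}$. In particular, $\beta:=(4\Lambda s^{1/3})^{-1}\le\frac14$, and
\begin{equation}\label{eq:hsmall}
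h\circ Y<\frac2s\le2\Lambda^3<L^4\qquad\text{on }R .
\end{equation}

Let $r\in R$, $y=Y(r)$, and $B_r=B(y,\beta r)$. From $t(r)g(y)^{3/2}\le\Lambda$ we get
\[
t(r)g(y)\le\Lambda^{2/3}t(r)^{1/3}\le\frac1{4\beta},\qquad\text{that is,}\qquad\beta r\,g(y)\le\frac{f(y)}4 .
\]
By Lemma~\ref{lem:basic}(1), we have $|f-f(y)|\le f(y)/2$ on a set $B_r'\subset B_r$ with $|B_r'|\ge|B_r|/2$. Since $r\le s\Lambda f(y)<2r$, it follows that
\begin{equation}\label{eq:radius}
\frac r2\le s\Lambda f\le3r\qquad\text{on }B_r' .
\end{equation}
This gives $f\ge\sqrt\delta/(2\Lambda)>2\delta$ on $B_r'$, so $B_r'\subset E$.

Choose a maximal set of radii $r_1<\dots<r_J$ in $R$ whose logarithms are $3\beta$-separated. Then $\nu(R)\le6\beta J$. The balls $B_{r_i}$ are disjoint because $(1+\beta)/(1-\beta)\le e^{3\beta}$. Put $x=Y(r_1)$. For $z\in B_{r_i}'$, we have $|x-z|\le\frac94r_i<5s\Lambda f(z)$ by \eqref{eq:radius}. Thus every set $B_{r_i}'$ contributes to $m_j(x)$, and
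\[
m_j(x)\ge\sum_{i=1}^J\frac{|B_{r_i}'|}{(3r_i)^d}\ge c\,\beta^{d-1}\nu(R)\ge c\,L\Lambda^{1-d}s^{\frac16-\frac{d-1}3}\ge c\,A^{1-d}s^{-1/6}.
\]
On the other hand, \eqref{eq:h} and \eqref{eq:hsmall} give $s^{1/6}m_j(x)^{14}\le2/s$, and so $m_j(x)\le2s^{-1/12}$. We conclude that
\begin{equation}\label{eq:s}
s^{1/12}\ge c_1A^{1-d}
\end{equation}
with a constant $c_1=c_1(d)>0$ that does not depend on $\varepsilon$.

\emph{Step 3: conclusion.} Define $A_0$ by $c_1A_0^{1-d}=2$. For $A=A_0$, we may take $\varepsilon=\frac12$, and \eqref{eq:s} contradicts $s\le1$.

For general $A$, \eqref{eq:s} gives $s\ge s_0$ for some $s_0=s_0(A)\in(0,1]$. Take $\varepsilon<s_0/2$, and let $r\in R$. By \eqref{eq:h} and \eqref{eq:hsmall}, we have $Y(r)\notin F$. Since $\sqrt\delta/\Lambda\le f(Y(r))\le\Lambda^2$, the octave containing $Y(r)$ must have measure at least $\varepsilon/L$. If its index is $k$, then $2^{k-1}s\Lambda<r<2^{k+1}s\Lambda$, and this interval has $\nu$-measure $\log4$. Hence
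\[
\Oct(f,\varepsilon/L)\ge\frac{\nu(R)}{\log4}\ge c\,s_0^{1/6}L .
\]
For $\varepsilon<c\,s_0^{1/6}$, this contradicts the assumption.
\end{proof}

\subsection{Construction of a Test Function}

We now pass from smooth speeds to speeds in $H^1(\Omega)$ and turn the length inequality into a function that separates the walls from inlet and outlet.

\begin{Lemma}\label{lem:test}
For each $A>0$ there are $\varepsilon,\delta_0\in(0,1)$ such that the following holds for $0<\delta<\delta_0$ and $L=\log(1/\delta)$. Let $\Omega\in\Adm$, and let $w\in H^1(\Omega)$ be nonnegative with
\[
w=0\text{ on }\Gw,\qquad\|\nabla w\|_{L^{3/2}(\Omega)}\le\tfrac12,\qquad\|\nabla w\|_{L^2(\Omega)}\le\delta^{-1}.
\]
Assume that $A=A_0$ or that $\Oct(w,\varepsilon/L)\le\varepsilon L$. Then there is $S\in H^1(\Omega)$ with $0\le S\le1$, $S=0$ on $\Gin\cup\Gout$, $S=1$ on $\Gw\cap\{x_1\ge-1\}$, and
\[
\|\nabla S\|_{L^2(\Omega)}\le\delta^{-32},\qquad\int_\Omega w\,|\nabla S|\dd x\le\frac{C}{AL^{d'}} .
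\]
\end{Lemma}

\begin{proof}
Extend $w$ by zero to $\{x_1>-3\}$ and then by even reflection to $\R^d$. The extension lies in $H^1(\R^d)$ and satisfies $\|\nabla w\|_{L^{3/2}}\le1$ and $|\{w>0\}|\le6$. By the Sobolev inequality, $\|w\|_{L^4}\le C\delta^{-1}$. Define
\[
\tilde w=w*\omega_{\delta^{10}},\qquad f=\tilde w+\delta,\qquad Z=\{|w-\tilde w|>\delta/2\}.
\]
Then $\|w-\tilde w\|_{L^2}\le C\delta^9$, so $|Z|\le C\delta^{16}$. Young's inequality gives $\|\nabla f\|_{L^{3/2}}\le1$ and $\|\nabla f\|_{L^\infty}\le C\delta^{-20}$. The set $\{f>2\delta\}$ lies in $\{w>0\}\cup Z$ and thus has measure at most $7$.

Let $\varepsilon'$ be the number from Lemma~\ref{lem:length}, and put $\varepsilon=\varepsilon'/6$. At most three octaves of $f$ with $2^k<4\delta$ are nonempty. For $2^k\ge4\delta$, the $k$-th octave of $f$ is contained in the union of $Z$ and the octaves of $w$ with indices $k-1$ and $k$. If it has measure at least $\varepsilon'/L$, then one of these two octaves meets $\Omega$ in measure at least $\varepsilon/L$. The second alternative in our assumption therefore gives $\Oct(f,\varepsilon'/L)\le3+2\varepsilon L\le\varepsilon'L$. In both cases, Lemma~\ref{lem:length} provides a weight $h$.

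We set
\[
S_1(x)=\min\Bigl\{1,\ \frac1{AL^{d'}}\inf_\gamma\int_\gamma\frac{1+h}f\dd s\Bigr\},\qquad
S_2=\min\Bigl\{1,\ \Bigl(\frac{2|w-\tilde w|}\delta-1\Bigr)^+\Bigr\},
\]
where the infimum runs over all rectifiable curves from $x$ to $\{x_1\le-2\}$. On $\Omega$, let
\[
S=\min\{1,x_1+3\}\,\max\{S_1,S_2\}.
\]
Clearly, $S$ vanishes on $\Gin\cup\Gout$. At almost every point of $\Gw\cap\{x_1\ge-1\}$ the trace of $w$ is zero. If $\tilde w\le\delta$ at such a point, then $S_1=1$ by \eqref{eq:length}, and otherwise $S_2=1$.

The function $S_1$ is Lipschitz. Comparison along segments in a countable dense set of directions shows that
\[
|\nabla S_1|\le\frac{1+h}{AL^{d'}f}\le C\delta^{-31}\qquad\text{almost everywhere.}
\]
Together with $\|\nabla S_2\|_{L^2}\le C\delta^{-2}$, this proves the first estimate. For the second, note that $S_1=0$ for $x_1\le-2$, that $S_2=0$ outside $Z$, and that $w\le f$ on $\{S_2<1\}$. Hence
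\[
\int_\Omega w|\nabla S|\dd x\le\int_\Omega f|\nabla S_1|\dd x+\int_Zw\,(1+|\nabla S_2|)\dd x
\le\frac{C}{AL^{d'}}+C\|w\|_{L^4}|Z|^{1/4}\delta^{-2}.
\]
The last term is at most $C\delta$, which is negligible for small $\delta$.
\end{proof}

\section{Analysis of the State System}\label{sec:state}

This section provides a bound on the absorbed heat that is uniform over $\Adm$.

\subsection{Solvability}

The smallness of the inflow assumed in \cite{BLP} can be avoided by a classical argument for noncoercive equations \cite[Theorems~8.1 and~8.3]{GT}, which we recall.

\begin{Lemma}\label{lem:wellposed}
For $\Omega\in\Adm$ and $u\in H^1(\Omega)^d$, problem \eqref{eq:weak} has a unique solution, and $0\le T\le1$.
\end{Lemma}

\begin{proof}
Let $T$ solve \eqref{eq:weak} with the wall temperature $1$ replaced by $\vartheta\in\R$. Suppose that $T^*:=\operatorname{ess\,sup}T>\max\{\vartheta,0\}$. For $\max\{\vartheta,0\}<k<T^*$, we test with $S=(T-k)^+\neq0$ and find
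\[
\|\nabla S\|_{L^2}^2\le C(\Omega)\,\|u\|_{L^4(\{k<T<T^*\})}\|\nabla S\|_{L^2}^2 .
\]
This is impossible as $k\nearrow T^*$. Applying the result to $T$ and $-T$ gives the asserted bounds for $\vartheta=1$ and uniqueness for $\vartheta=0$. The convective term is compact, since $W(\Omega)$ embeds compactly into $L^4(\Omega)$. Existence follows from the Fredholm alternative.
\end{proof}

\subsection{A Universal Bound on the Absorbed Heat}

We treat a much larger class of flows than the solutions of \eqref{eq:state}.

\begin{Definition}\label{def:process}
Let $\Omega\in\Adm$ and $\tau\ge1$. A \emph{cooling process} consists of a divergence-free field $u\in L^2(0,\tau;H^1(\Omega)^d)$ vanishing on $\Gw$ and a function $T\in L^2(0,\tau;W(\Omega))\cap H^1(0,\tau;W(\Omega)^*)$ with $0\le T\le1$. At almost every time they satisfy \eqref{eq:weak} with the term $\partial_tT[S]$ added on the left. We denote time averages by a bar and put
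\[
Q=\alpha\int_{\Gw}(1-\overline T)\dd s,\qquad\D=\int_\Omega\overline{|Du|^2}\dd x,\qquad U=\bigl(\overline{|u|^2}\bigr)^{1/2}.
\]
\end{Definition}

Solutions of \eqref{eq:state} are stationary cooling processes with $U=|u|$. In general, $U$ is the norm of an $H^1$ map with values in a Hilbert space. Hence $U\in H^1(\Omega)$, $U=0$ on $\Gw$, and $|\nabla U|^2\le\overline{|Du|^2}$. In particular,
\begin{equation}\label{eq:U}
\|\nabla U\|_{L^2(\Omega)}\le\sqrt\D,\qquad\|\nabla U\|_{L^{3/2}(\Omega)}\le C\sqrt\D .
\end{equation}

\begin{Lemma}\label{lem:heat}
For each $A>0$ there are $\varepsilon>0$ and $P_0\ge2$ such that the following holds for every cooling process and every $P\ge\max\{\D,P_0\}$. If $A=A_0$ or $\Oct(U,\varepsilon/\log P)\le\varepsilon\log P$, then
\[
Q\le16\alpha+P^{127/256}+\frac{C\,\|\nabla U\|_{L^{3/2}(\Omega)}}{A\,(\log P)^{d'}} .
\]
\end{Lemma}

\begin{proof}
We first test with $T$. The convective term equals $\frac12\int_{\Gout}T^2u\cdot n\dd s$. By the trace and Poincar\'e inequalities in the fixed duct $\Omega^-$, its modulus is at most $C\|Du\|_{L^2(\Omega)}$. Averaging in time gives
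\begin{equation}\label{eq:energy}
\int_\Omega\overline{|\nabla T|^2}\dd x\le\frac{|\Omega|}{2\tau}+Q+C\sqrt\D\le Q+C\sqrt P .
\end{equation}

Let $\delta=P^{-1/256}$, and let $\lambda$ be the smallest power of two with $\lambda\ge2\|\nabla U\|_{L^{3/2}}+\delta\sqrt P$. The function $w=U/\lambda$ has the same octaves as $U$. It satisfies the assumptions of Lemma~\ref{lem:test} if we take for $\varepsilon$ the number from that lemma divided by $256$. We test with the resulting function $S$. Since $S$ vanishes on inlet and outlet, the convective term is $-\int_\Omega Tu\cdot\nabla S\dd x$. The walls of the ducts absorb at most $8\alpha$. Using \eqref{eq:energy}, we find
\[
Q\le8\alpha+\frac{|\Omega|}\tau+\int_\Omega\bigl(\overline{|\nabla T|}+U\bigr)|\nabla S|\dd x
\le8\alpha+3+P^{1/8}\bigl(Q+C\sqrt P\bigr)^{1/2}+\frac{C\lambda}{A(\log P)^{d'}} .
\]
By Young's inequality, $Q\le16\alpha+CP^{3/8}+C\lambda A^{-1}(\log P)^{-d'}$. As $\delta\sqrt P=P^{127/256}$, the claim follows for large $P_0$.
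\end{proof}

\begin{Theorem}\label{thm:universal}
There is a constant $C=C(d)$ such that, for every $\Omega\in\Adm$ and $\alpha>0$, every cooling process satisfies
\[
Q\le16\alpha+C\,\frac{\sqrt{2+\D}}{\bigl(\log(2+\D)\bigr)^{d/(d-1)}} .
\]
\end{Theorem}

\begin{proof}
Use Lemma~\ref{lem:heat} with $A=A_0$ and $P=\max\{2+\D,P_0\}$, together with \eqref{eq:U}.
\end{proof}

\section{Construction of a Hierarchical Cooler}\label{sec:construction}

We now build a domain for which the solution of \eqref{eq:state} attains this bound up to a constant. It consists of a supply tree and a return tree with $N$ generations each, joined by small microchannel arrays. All pipes have the ratio of width to length
\[
\mu:=c_0N^{-1/(d-1)},
\]
up to constants. Here $c_0=c_0(d)$ is small, and $N$ is assumed to be sufficiently large.

\subsection{The Two Trees}

A \emph{cell} is a closed cube $K$ of side $\ell_K$ together with a similarity $[0,1]^d\to K$, called its chart. The images $a_K^\pm$ of $a^\pm$ are its \emph{terminals}. The only cell of generation $0$ is $K_0=[0,1]^d$ with the identity chart. Each cell $K$ of generation less than $N$ has $2^d$ children, which in the chart of $K$ are the cubes of side $q$ with centers in $\{\frac14,\frac34\}^d$. It also carries two connected networks $G_K^\pm$, which join $a_K^\pm$ to the terminals of the same sign of all children. We describe them in the chart of $K$.

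\emph{The case $d=3$.} Let $q=\frac12$. We choose the chart of each child so that the face $\{x_1=0\}$ is mapped into the midplane $\{x_3=\frac12\}$. We further require that $a^+$ is mapped to a point $\pt{y}{\frac18}$ or $\pt{y}{\frac78}$, and $a^-$ to a point $\pt{y}{\frac38}$ or $\pt{y}{\frac58}$, with $y\in\{\frac14,\frac34\}$. Thus two children lying above each other share their terminals. The networks are the disjoint polygonal lines with the successive vertices
\begin{align*}
G^+_K&:\quad\pt{0}{\tfrac14},\ \pt{\tfrac14}{\tfrac18},\ \pt{\tfrac78}{\tfrac18},\ \pt{\tfrac78}{\tfrac78},\ \pt{\tfrac14}{\tfrac78},\\
G^-_K&:\quad\pt{0}{\tfrac34},\ \pt{\tfrac14}{\tfrac58},\ \pt{\tfrac34}{\tfrac58},\ \pt{\tfrac34}{\tfrac38},\ \pt{\tfrac14}{\tfrac38}.
\end{align*}

\emph{The case $d=2$.} Let $\sigma=10\mu$ and $q=\frac12-4\sigma$. The charts of the two lower children are dilations followed by translations. The two upper children are their mirror images in the line $\{x_2=\frac12\}$. We start with the polygonal lines
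\begin{align*}
G^+_K&:\quad(0,\tfrac14),\ (\sigma,\tfrac14),\ (\sigma,\sigma),\ (1-\sigma,\sigma),\ (1-\sigma,1-\sigma),\ (\sigma,1-\sigma),\\
G^-_K&:\quad(0,\tfrac34),\ (\sigma,\tfrac34),\ (\sigma,\tfrac12),\ (\tfrac12+\sigma,\tfrac12).
\end{align*}
Each terminal of a child is attached by a hook, which runs to the left by $\sigma$ and then vertically. For the sign $+$ it ends on the nearer of the lines $\{x_2=\sigma\}$ and $\{x_2=1-\sigma\}$, and for the sign $-$ it ends on $\{x_2=\frac12\}$. The two networks have distance at least $q/4\ge\frac1{10}$.

For small $c_0$, a cell of generation $k\le N$ has $2^{-k-1}\le\ell_K\le2^{-k}$ in both cases. The cells of generation $N$ are called \emph{leaves}. In the chart of a leaf, $G_K^\pm$ is the segment from $a^\pm$ to $a^\pm+\frac12e_1$, and the cube $[\frac18,\frac78]^d$ is called the \emph{core}. Finally, we add to $G^\pm_{K_0}$ the segment from $a^\pm-2e_1\in\Omega^\pm$ to $a^\pm$. The \emph{tube} $V_K^\pm$ is the closed $3\mu\ell_K$-neighborhood of $G_K^\pm$. We write $\hat K$ for the parent of $K$.

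\begin{Lemma}\label{lem:trees}
There is a family $\K$, consisting of at least half of the leaves and all their ancestors, with the following properties.
\begin{enumerate}
\item $V_K^+\cap V_{K'}^-=\emptyset$ for all $K,K'\in\K$.
\item The core of a leaf $K\in\K$ meets no tube of any other cell in $\K$.
\item Each point lies in the tubes of at most nine cells in $\K$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Property (1) for $K=K'$ is clear, since $\mu$ is small.

\emph{The case $d=2$.} We keep all cells. Let $K^\sharp$ be the closed $3\mu\ell_K$-neighborhood of $K$, and let $K^\flat$ be the square $[\sigma,1-\sigma]^2$ in the chart of $K$. For the children $K$ of a cell $\hat K$, the sets $K^\sharp$ are pairwise disjoint and lie in $\hat K^\flat$. The tubes of $\hat K$ miss $K^\flat$, because $G^\pm_{\hat K}$ misses the interior of $K$ and $3\mu<\sigma q$. The tubes of $K$ lie in $K^\sharp$, and by induction those of its proper descendants lie in $K^\flat$. The core of a leaf $K$ also lies in $K^\flat$. This proves (2), and it shows that tubes of different cells can only meet for a parent and its child, which gives (3).

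Apart from the horizontal piece of the hook at $a_K^\mp$, the network $G_{\hat K}^\mp$ has distance at least $\sigma\ell_{\hat K}$ from $K$. That piece has distance at least $(q/10-\sigma)\ell_{\hat K}$ from $G_K^\pm$. Both distances exceed $6\mu\ell_{\hat K}$, and (1) follows.

\emph{The case $d=3$.} Let $F_K$ be the union of $G_K^+$, $G_K^-$, and, for a leaf, the core. Let $K\ne K_0$, and let $K'$ be a cell with $\ell_{K'}\ge\ell_K$. We claim that each of the following pairs of sets has distance at least $c\,\ell_K$:
\begin{enumerate}[label=(\alph*)]
\item $F_K$ and $F_{K'}$, if $K'$ is neither $\hat K$ nor a child of $\hat K$;
\item $G_K^\pm$ and $G_{K'}^\mp$;
\item the core of $K$ and $G_{K'}^\pm$, if $K$ is a leaf and $K'\ne K$.
\end{enumerate}
The set $F_K$ lies in the interior of $K$, except for the terminals $a_K^\pm\in G_{\hat K}^\pm$, which lie in the interior of $\hat K$. Hence $F_K$ has distance at least $c\,\ell_K$ from the complement of $\hat K$. In case (a), either $K'$ misses the interior of $\hat K$, or it is a proper ancestor of $\hat K$ and $F_{K'}$ lies in its midplane. Either way, $F_{K'}$ misses the interior of $\hat K$, which proves (a). For (b) and (c), it remains to consider $\hat K$ and its children. Up to similarity, these are finitely many configurations, so it suffices to check disjointness. For $K'\ne K$, the sets $F_K$ and $F_{K'}$ can only meet at a terminal of $K$, and for a sibling $K'$ this point is also a terminal of $K'$. Disjointness now follows from $G_{\hat K}^+\cap G_{\hat K}^-=\emptyset$.

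Suppose that the closed $3\mu\ell_{K'}$-neighborhoods of the two sets in one of these pairs meet. Then $c\,\ell_K\le6\mu\ell_{K'}$. In particular, $K'$ is not a leaf, and the whole cell $K$ lies within distance $C\mu\ell_{K'}$ of $G_{K'}^+\cup G_{K'}^-$. Let $X$ be the union of these $C\mu\ell_{K'}$-neighborhoods over all cells $K'$ that are not leaves. Then
\[
|X|\le C\sum_{k<N}8^k\mu^28^{-k}=Cc_0^2\le\tfrac12
\]
for small $c_0$. We keep the leaves that are not contained in $X$, together with their ancestors. At least half of the leaves are kept, and no kept cell is contained in $X$. Thus (b), (c), and (a) give (1), (2), and (3), respectively.
\end{proof}

\subsection{The Domain}

Let $n_1=\lceil\mu^{-d}\rceil$, let $n_2\ge n_1$ be an integer, and put $\rho=1/(6n_1)$ and $b=1/(12n_2)$. In the core of each leaf in $\K$ we place an \emph{exchanger}. For $d=2$, it is given in the chart by the union of
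\begin{align*}
&\text{the plenums}&&\Pi^+=(\tfrac18,\tfrac78)\times(\tfrac18,\tfrac38),&&\Pi^-=(\tfrac18,\tfrac78)\times(\tfrac58,\tfrac78),\\
&\text{the microchannels}&&(y_i,y_i+\rho)\times[\tfrac38,\tfrac58],&&y_i=\tfrac14+3i\rho,\quad0\le i<n_1,\\
&\text{the grooves}&&[y_i+\rho,y_i+2\rho)\times(z_j+b,z_j+2b),&&z_j=\tfrac38+3jb,\quad0\le j<n_2 .
\end{align*}
For $d=3$, we take the product of these sets with $(\frac18,\frac78)$. The grooves provide wall area without narrowing the channels. We write $\Osub$ for the union of all microchannels and grooves.

For each $K\in\K$ and each sign, choose at most $C/\mu$ points that are $\frac12\mu\ell_K$-dense in $G_K^\pm$. Around each of them take an open ball with radius in $(2\mu\ell_K,3\mu\ell_K)$. These balls lie in $V_K^\pm$ and cover the closed $\mu\ell_K$-neighborhood of $G_K^\pm$. We define $\Omega=\Omega(N,n_2)$ as the union of the two ducts, the balls, and the exchangers.

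\begin{Lemma}\label{lem:admissible}
For almost every choice of the radii, $\Omega\in\Adm$ and $|\Gw|\le C\,2^Nn_2$.
\end{Lemma}

\begin{proof}
The set $\Omega$ is open and connected, it coincides with the ducts in $\{x_1<-1\}$, and $|\Omega|\le2+C\mu\le3$. Ducts and exchangers are Lipschitz domains with disjoint closures. By Lemma~\ref{lem:trees}(2), the closed balls meet their boundaries only in the relative interior of flat faces. These are the faces $\{x_1=-1\}$ of the ducts and the faces $\{x_1=\frac18\}$ of the plenums.

By Sard's theorem, for almost every choice of the radii, the spheres and faces passing through any given point have linearly independent normals. At a boundary point on a sphere, there is then a direction that has positive scalar product with all these outer normals. In this direction, $\Omega$ is locally the subgraph of a maximum of finitely many smooth functions. Hence $\Omega$ is Lipschitz.

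The spheres have total area at most $C\sum_{k\le N}2^{dk}\mu^{-1}(\mu2^{-k})^{d-1}\le C2^N$. Each exchanger has boundary area at most $C(n_1+n_1n_2\rho)2^{-(d-1)N}\le Cn_22^{-(d-1)N}$, and there are at most $2^{dN}$ of them.
\end{proof}

We fix such radii and let $(u,p,T)$ be the solution of \eqref{eq:state} on $\Omega$.

\subsection{Estimate of the Dissipation}

We use Bogovskii's theorem \cite[Section~III.3]{Galdi}. On a ball or box $O$, every $k\in L^2(O)$ with zero mean is the divergence of a field $v\in H^1_0(O)^d$ with $\|Dv\|_{L^2}\le C(O)\|k\|_{L^2}$, and $C(O)$ is invariant under similarities.

\begin{Lemma}\label{lem:dissipation}
We have $\D(\Omega)\le C\mu^{-2d}\,\Pe^2\le CN^{2d'}\Pe^2$.
\end{Lemma}

\begin{proof}
By minimality, it suffices to find a divergence-free field $v$ with $v=\uin$ on $\Gin$, $v=0$ on $\Gw$, and energy $\int_\Omega|Dv|^2\dd x\le C\mu^{-2d}$. For $K\ne K_0$, put $\omega_K^\pm=\omega_{\mu\ell_K}(\cdot-a_K^\pm)$. For $K_0$, put $\omega_{K_0}^\pm=\omega_\mu(\cdot-a^\pm+2e_1)$, which is supported in $\Omega^\pm$.

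\emph{Ducts.} Bogovskii's theorem in $\Omega^+$ and $\Omega^-$ gives a field $v_0$ on the ducts with $\dv v_0=\omega_{K_0}^--\omega_{K_0}^+$ and energy at most $C\mu^{-d}$. It equals $\uin$ on $\Gin$ and vanishes on the rest of the boundary of the ducts.

\emph{Pipes.} Let $K\in\K$ and $r=\mu\ell_K$. For a simple path $\gamma$ in $G_K^\pm$ from $y$ to $y'$, parametrized by arc length, consider the field
\begin{equation}\label{eq:pipe}
x\mapsto\int\omega_r(x-\gamma(s))\,\gamma'(s)\dd s .
\end{equation}
Its divergence is $\omega_r(\cdot-y)-\omega_r(\cdot-y')$. Since $\gamma$ has a bounded number of segments, its gradient is at most $Cr^{-d}$ and its support has volume at most $C\ell_Kr^{d-1}$. Thus its energy is at most $C\ell_K^{-d}\mu^{-d-1}$. With Bogovskii's theorem in $B(y',r)$, we can replace $\omega_r(\cdot-y')$ by $\omega_{qr}(\cdot-y')$ at an additional cost of $Cr^{-d}$. In this way we obtain, for each $K\in\K\setminus\{K_0\}$, fields $v_K^\pm$ with compact support in $\Omega\cap V_{\hat K}^\pm$ and
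\[
\dv v_K^\pm=\omega_{\hat K}^\pm-\omega_K^\pm,\qquad\int|Dv_K^\pm|^2\dd x\le C\ell_K^{-d}\mu^{-d-1}.
\]

\emph{Exchangers.} Fix $\phi\in C_c^\infty(0,1)$ and $\psi,\chi\in C_c^\infty(\frac18,\frac78)$ with $\int\phi=\int\psi=1$ and $\chi=1$ on $[\frac38,\frac58]$. In the chart of a leaf, consider
\[
6\sum_{i<n_1}\phi\Bigl(\frac{x_1-y_i}\rho\Bigr)\chi(x_2)\psi(x_3)\,e_2 ,
\]
where the factor $\psi$ is omitted for $d=2$. This field has compact support in the exchanger, and its gradient is at most $Cn_1$. Its divergence is bounded by $C$, vanishes outside the plenums, and has integral $\pm1$ over $\Pi^\pm$. By Bogovskii's theorem in $\Pi^\pm$, we change the divergence there to $\pm\omega_\mu(\cdot-a^\pm-\frac12e_1)$ at cost $C\mu^{-d}$. We then add the fields \eqref{eq:pipe} along the two segments $G_K^\pm$, suitably oriented. Rescaling gives, for each leaf $K\in\K$, a field $v_K^0\in H^1_0(\Omega)^d$ which is supported in the core and the tubes of $K$ and satisfies
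\[
\dv v_K^0=\omega_K^+-\omega_K^-,\qquad\int|Dv_K^0|^2\dd x\le C\ell_K^{-d}\mu^{-2d}.
\]

\emph{Superposition.} Let $\Phi_K$ be the fraction of the leaves in $\K$ that lie in $K$. For a cell of generation $k$, we have $\Phi_K\le2\cdot2^{-dk}$. We set
\[
v=v_0+\sum_{K\in\K\setminus\{K_0\}}\Phi_K\,(v_K^+-v_K^-)+\sum_{K\in\K\text{ leaf}}\Phi_K\,v_K^0 .
\]
Since $\Phi_{K_0}=1$ and the weight of a parent is the sum of the weights of its children, the divergences cancel. By Lemma~\ref{lem:trees}, the supports have bounded overlap. Therefore,
\[
\int_\Omega|Dv|^2\dd x\le C\bigl(\mu^{-d}+N\mu^{-d-1}+\mu^{-2d}\bigr)\le C\mu^{-2d},
\]
where we used $N=c_0^{d-1}\mu^{1-d}$.
\end{proof}

\subsection{Estimate of the Absorbed Heat}

The following argument only uses the energy bound for the Stokes flow. We need not know how the flow is distributed among the channels, nor whether it reenters at the outlet.

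\begin{Lemma}\label{lem:effective}
For $\Pe\ge1$, we have
\[
1-\frac{Q(\Omega)}\Pe\le CN^{1/4}\Bigl(\frac{2^N}{\sqrt\Pe}+\frac{\sqrt\Pe}{2^NN^{d'}}\Bigr)+C\Bigl(\frac{\Pe}{\alpha\,2^Nn_2}\Bigr)^{1/2}.
\]
\end{Lemma}

\begin{proof}
We may assume $Q\le\Pe$. Let $\theta=1-T\in[0,1]$, and let $\ell$ be the side of a leaf. Then
\begin{equation}\label{eq:wall}
\alpha\int_{\Gw}\theta^2\dd s\le Q\le\Pe .
\end{equation}

\emph{Gradient of the temperature.} Let $\chi=\min\{1,2(x_1+1)^+\}$, which vanishes in the ducts and equals $1$ on $\Osub$. Testing \eqref{eq:weak} with $\theta\chi^2$ and dropping the boundary term gives
\[
\int_\Omega\chi^2|\nabla\theta|^2\dd x\le\int_\Omega\theta\chi\,(\theta u-2\nabla\theta)\cdot\nabla\chi\dd x .
\]
The part of $\Omega$ where $\nabla\chi\ne0$ lies in two cylinders of radius $3\mu$. By the H\"older and Poincar\'e inequalities and Lemma~\ref{lem:dissipation}, the integral of $|u|$ over this part is at most $C\mu^{(d+1)/2}\sqrt\D\le C\sqrt N\,\Pe$. Young's inequality now yields
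\begin{equation}\label{eq:grad}
\|\nabla\theta\|_{L^2(\Osub)}\le CN^{1/4}\sqrt\Pe .
\end{equation}

\emph{Estimates in the microchannels.} We use the directions of the chart of each leaf. Every maximal segment of $\Osub$ in the direction $e_1$ has length at most $2\rho\ell$ and ends on the wall. Since $\rho\le\mu^d$, we get
\begin{equation}\label{eq:usub}
\|u\|_{L^2(\Osub)}\le2\rho\ell\sqrt\D\le C\ell\,\Pe .
\end{equation}
On a groove $O$ with lower side $I\subset\Gw$, integration in the direction $e_2$ gives
\[
\int_O\theta^2\dd x\le2b\ell\int_I\theta^2\dd s+2(b\ell)^2\int_O|\nabla\theta|^2\dd x .
\]
Translating $O$ by $-\rho\ell e_1$ gives a strip across the adjacent microchannel. These strips and their translates by $\pm b\ell e_2$ tile the microchannels. We integrate $\nabla\theta$ along the translations, use $b\le\rho$, and sum over all grooves. This gives
\begin{equation}\label{eq:thetasub}
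\|\theta\|_{L^2(\Osub)}^2\le Cb\ell\int_{\Gw}\theta^2\dd s+C(\rho\ell)^2\|\nabla\theta\|_{L^2(\Osub)}^2 .
\end{equation}

\emph{Heat balance.} By Lemma~\ref{lem:trees}, the set $\Omega\setminus\Osub$ is the disjoint union of a supply part and a return part. These consist of the ducts, balls, and plenums with sign $+$ and $-$, respectively. Let $\zeta$ be $1$ on the former, $0$ on the latter, and $\frac52-4x_2$ on $\Osub$ in the chart of each leaf. Then $\zeta\in H^1(\Omega)$, $0\le\zeta\le1$, and $|\nabla\zeta|=4\ell^{-1}\mathbf 1_{\Osub}$.

We test \eqref{eq:weak} with $\zeta\min\{1,T/\kappa\}\in W(\Omega)$ for $\kappa>0$. The right-hand side is at most $Q$. On the left, we drop the nonnegative term $\kappa^{-1}\int_{\{T<\kappa\}}\zeta|\nabla T|^2\dd x$ and let $\kappa\to0$. Since $\nabla T=0$ almost everywhere on $\{T=0\}$, we obtain
\[
Q\ge-\int_\Omega\nabla\theta\cdot\nabla\zeta+(u\cdot\nabla\theta)\,\zeta\dd x=\Pe+\int_{\Osub}(\theta u-\nabla\theta)\cdot\nabla\zeta\dd x .
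\]
In the last step we integrated by parts, using $\theta\zeta=1$ on $\Gin$ and $\zeta=0$ on $\Gout$. With \eqref{eq:wall}--\eqref{eq:thetasub}, it follows that
\[
1-\frac Q\Pe\le\frac{C}{\ell\,\Pe}\|\nabla\theta\|_{L^2(\Osub)}+C\|\theta\|_{L^2(\Osub)}
\le CN^{1/4}\Bigl(\frac1{\ell\sqrt\Pe}+\rho\ell\sqrt\Pe\Bigr)+C\Bigl(\frac{b\ell\,\Pe}\alpha\Bigr)^{1/2}.
\]
It remains to insert $2^{-N-1}\le\ell\le2^{-N}$, $\rho\le N^{-d'}$, and $b\le1/n_2$.
\end{proof}

\section{The Scaling Law}\label{sec:law}

Combining the last two sections gives our main result.

\begin{Theorem}\label{thm:main}
Let $d\in\{2,3\}$. There are constants $c,C>0$, depending only on $d$ and $\uin$, such that for every $\alpha>0$, every $\eta\in(0,1)$, and all $\Pe\ge\Pe_0(\alpha,\eta)$, the optimal value of \eqref{eq:opt} satisfies
\[
c\,\eta^2\,\Pe^2(\log\Pe)^{\frac{2d}{d-1}}\ \le\ \D^*(\Pe,\eta)\ \le\ C\,\Pe^2(\log\Pe)^{\frac{2d}{d-1}} .
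\]
The lower bound holds for the dissipation of every cooling process with $Q\ge\eta\,\Pe$. The upper bound is realized by a domain that lies in a fixed box and has wall area
\[
|\Gw|\le\frac{C\,\Pe}{\alpha(1-\eta)^2},
\]
whereas every competitor in \eqref{eq:opt} has $|\Gw|\ge\eta\,\Pe/\alpha$.
\end{Theorem}

\begin{proof}
If $Q\ge\eta\,\Pe\ge32\alpha$, then Theorem~\ref{thm:universal} gives
\[
\sqrt{2+\D}\ge c\,\eta\,\Pe\,\bigl(\log(2+\D)\bigr)^{d'} .
\]
For large $\Pe$, this first implies $\D\ge\Pe$ and then the lower bound. The lower bound on the area follows from $Q\le\alpha|\Gw|$.

For the upper bound, let $N$ be the largest integer with $4^NN^{3/2}\le\Pe$. Then $N\le\log\Pe$ and $\Pe\le C4^NN^{3/2}$. Since $d'\ge\frac32$, the first term in Lemma~\ref{lem:effective} is at most $CN^{-1/2}$, which is less than $(1-\eta)/2$ for large $\Pe$. The second term is at most $(1-\eta)/2$ if
\[
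n_2=\Bigl\lceil\frac{C_2\,\Pe}{\alpha(1-\eta)^2\,2^N}\Bigr\rceil
\]
with a sufficiently large constant $C_2$. This number grows exponentially in $N$, so $n_2\ge n_1$ for large $\Pe$. Hence $\Omega(N,n_2)$ satisfies $Q\ge\eta\,\Pe$, and Lemmas~\ref{lem:admissible} and~\ref{lem:dissipation} give the bounds on its area and dissipation.
\end{proof}

In particular, wall area and pumping power can be minimized at the same time, up to constant factors. If the flow rate is also a design variable, the result takes the following form.

\begin{Corollary}
Fix $\alpha>0$. For all sufficiently large $P$ and $a$,
\[
\sup\bigl\{Q(\Omega):\Omega\in\Adm,\ \Pe>0,\ \D(\Omega)\le P,\ |\Gw|\le a\bigr\}\ \asymp\ \min\Bigl\{a,\ \frac{\sqrt P}{(\log P)^{d/(d-1)}}\Bigr\},
\]
with constants that are independent of $P$ and $a$. The same is true for the supremum over all cooling processes.
\end{Corollary}

\begin{proof}
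The upper bound follows from Theorem~\ref{thm:universal} and $Q\le\alpha|\Gw|$. For the lower bound, use the domain of Theorem~\ref{thm:main} with $\eta=\frac12$ and with $\Pe$ equal to a small multiple, depending on $\alpha$, of the right-hand side.
\end{proof}

Our trees follow Murray's law \cite{Murray}: the flux of the comparison field through a typical pipe is comparable to the $d$-th power of its width, with the same factor in all generations. This makes the shear rate independent of the generation. We finally show that nearly optimal coolers cannot do without a range of uniform shear, nor without a hierarchy of velocity scales.

\begin{Theorem}\label{thm:structure}
For $\eta\in(0,1)$ and $B\ge1$ there is $\varepsilon>0$ such that the following holds for $\Pe\ge\Pe_0(\alpha,\eta,B)$. Put $\Sigma=\Pe\,(\log\Pe)^{d/(d-1)}$, and let $\Omega\in\Adm$ satisfy $Q(\Omega)\ge\eta\,\Pe$ and $\D(\Omega)\le B\,\Sigma^2$. Then:
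\begin{enumerate}
\item The set $\{\varepsilon\Sigma\le|Du|\le\Sigma/\varepsilon\}$ has volume at least $\varepsilon$.
\item There are at least $\varepsilon\log\Pe$ integers $k$ for which $\{2^k\le|u|<2^{k+1}\}$ has volume at least $\varepsilon/\log\Pe$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Let $P=B\Sigma^2$. For large $\Pe$, we have $2\log\Pe\le\log P\le3\log\Pe$ and $16\alpha+P^{127/256}\le\eta\,\Pe/2$. Whenever Lemma~\ref{lem:heat} applies, it therefore gives
\begin{equation}\label{eq:structure}
A\,\eta\,\Sigma\le C\,\|Du\|_{L^{3/2}(\Omega)} .
\end{equation}

For $A=A_0$, this shows that $\int_\Omega|Du|^{3/2}\dd x\ge2\kappa\,\Sigma^{3/2}$ with some $\kappa=\kappa(\eta)>0$. The sets $\{|Du|<\varepsilon_1\Sigma\}$ and $\{|Du|>\Sigma/\varepsilon_1\}$ contribute at most $(3\varepsilon_1^{3/2}+B\varepsilon_1^{1/2})\Sigma^{3/2}$, which is less than $\kappa\,\Sigma^{3/2}$ for small $\varepsilon_1$. The remaining set then has volume at least $\kappa\varepsilon_1^{3/2}$. This proves (1).

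Since $\|Du\|_{L^{3/2}(\Omega)}\le C\sqrt B\,\Sigma$, inequality \eqref{eq:structure} is false for a sufficiently large $A=A(\eta,B)$. The assumption of Lemma~\ref{lem:heat} must then fail for this $A$. Hence $\Oct(|u|,\varepsilon_2/\log P)>\varepsilon_2\log P$ for the corresponding number $\varepsilon_2$, which proves (2).
\end{proof}

\section{Conclusion and Outlook}

For the cooler model of \cite{BLP}, we have identified the order of the minimal pumping power at large flow rate among all shapes with given ducts and bounded volume, including the power of the logarithm. Steady Stokes flow through a hierarchical microchannel system attains this order, and no other incompressible flow does better by more than a constant factor. The same design has the minimal order of wall area.

Several questions remain open. Our constants are not optimized, and we do not know whether $\D^*(\Pe,\eta)\,\Pe^{-2}(\log\Pe)^{-2d'}$ converges. We have not addressed whether the infimum in \eqref{eq:opt} is attained for fixed $\Pe$. The lower bound covers Navier--Stokes flows, but the upper bound uses the minimality of the Stokes flow, so the optimal order at large Reynolds number may be higher. Finally, the model prescribes the wall temperature, and it would be of interest to include heat conduction in the solid.

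\end{document}
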